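# Wagering Mechanisms with Unknown Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate wagering mechanisms can settle bets on a noisy copy of the event outcome, provided that its error rates are known. We ask what can be done when they are not. The principal sees $k$ conditionally i.i.d. labels whose error rate is only known to be at most $\bar e<1/2$, and each risk-neutral agent reports a prediction of the event. We consider mechanisms that respect the wagers, need no subsidy, and keep a fixed fraction $\sigma\in(0,1)$ of the incentives of Brier-score wagering. We show that their smallest possible incentive error is $\exp(-2ck+o(k))$, and we determine $c$ for every $\bar e$. Majority vote never attains this exponent, and neither does any mechanism that is monotone in the vote count. The ratio of the optimal exponent to the majority exponent tends to $\pi^2/4$ as $\bar e\to1/2$. The same optimal exponent holds for any fixed number of outcomes.

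## 1 Introduction

A wagering mechanism collects a prediction and a wager from each agent, and redistributes the wagers once the event is resolved. Chen, Liu and Wang (2018) observed that the outcome need not be observed exactly. Their surrogate wagering mechanisms score predictions against a noisy label and remove the resulting bias. Removing it requires error rates that the principal knows and the agents accept.

Such error rates are rarely available for a single event. A principal who wants to know whether a claim is true can ask a panel of $k$ verifiers, but she does not know how hard they will find this claim. The agents may disagree about that too. An agent's best report then depends on his opinion of the verifiers as well as his opinion of the event. How nearly truthful can a wagering mechanism be with $k$ labels?

The obvious approach is to settle on the majority label, which minimizes the worst-case probability of a wrong verdict. But a wrong verdict does not distort reports if its probability is known, because the bias can then be removed. What distorts reports is the variation of this probability with the unknown error rate.

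For example, take three verifiers whose error rate is at most $0.1$. The majority errs with a probability between $0$ and $0.028$. Now follow every 2–1 vote, but overturn a unanimous vote with probability $0.1$. This verdict errs with a probability between $0.092$ and $0.101$. It is less accurate, but its accuracy is known more precisely.

We find the asymptotic limit of this idea for conditionally i.i.d. labels and agents who report only a prediction. Let $a=1-2\bar e$. At any fixed incentive strength $\sigma\in(0,1)$, the smallest incentive error of an unsubsidized mechanism is $\exp(-2ck+o(k))$, with $c$ given by explicit integrals (Theorem 1). Majority vote gives the exponent $c_{\rm maj}=-\frac12\log(1-a^2)$. We have $c>c_{\rm maj}$ for every $\bar e\in(0,1/2)$, and
$$c\sim\frac{\pi^2a^2}{8},\qquad c_{\rm maj}\sim\frac{a^2}{2}\qquad(a\to0).$$
Thus, for weak verifiers and a vanishing target error, majority vote needs about $2.47$ times as many labels as necessary. Our mechanism attains $c$ with exact budget balance, and gives up only a vanishing fraction of the incentive strength.

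Section 2 reviews earlier work and Section 3 collects preliminaries. Section 4 defines the model and states the main theorem. Section 5 solves the extremal problem behind $c$. Section 6 presents the mechanism and Section 7 proves the matching lower bound. Section 8 treats multi-outcome events, Section 9 evaluates the exponent, and Section 10 concludes.

## 2 Related works

Weighted score wagering is due to Lambert et al. (2008). Chen, Liu and Wang (2018) introduced the lottery and surrogate versions that we build on, using the bias correction of Natarajan et al. (2013). They also noted that bias correction can violate the wager constraint. Liu, Wang and Chen (2018) handle unknown error rates in scoring rules by estimating them across many tasks. We have one event, whose error rate need not resemble that of any other.

The closest statistical work is by Lee and Valiant (2021). They consider coins whose biases are unknown but separated from $1/2$, and estimate the fraction of positive coins using nearly unbiased estimators of a coin's type. Their sample complexity bounds are tight up to constant factors. Our proofs give the exact exponent of the least bias of a bounded, fixed-sample estimator of the type. If sampling may continue indefinitely, Bernoulli factories can remove bias altogether (Keane and O'Brien, 1994; Nacu and Peres, 2005). Our panel has a fixed size.

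Eremenko and Yuditskii (2007) found the sharp asymptotics of polynomial approximation to the sign function on $[-1,-a]\cup[a,1]$. The exponent per degree is $\operatorname{artanh}a$. The wager constraint bounds the Bernstein coefficients of the polynomial, which changes the exponent from order $a$ to order $a^2$. We know of no earlier determination of the constrained exponent.

Our tools are classical: potential theory with an external field (Saff and Totik, 1997), the hodograph method for free boundaries, and smoothing by repeated averaging. Bounds like Lemma 1(iv) appear in Vinayak et al. (2019).

## 3 Preliminaries

There are $N\ge2$ risk-neutral agents with immutable beliefs about an event $X\in\{0,1\}$. Agent $i$ has an exogenous wager $w_i>0$ and reports a prediction $r_i\in[0,1]$. Let $W=\sum_iw_i$ and $\kappa_i=w_i(W-w_i)/W$.

### 3.1 Weighted score wagering and its lottery version

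With the Brier score $s_x(r)=1-(r-x)^2$, the weighted score wagering mechanism (WSWM) gives agent $i$ the net-payoff
$$\Pi_i^{\rm WS}=w_i\Big(s_x(r_i)-\sum_j\frac{w_j}{W}s_x(r_j)\Big).\tag{1}$$
These net-payoffs sum to zero, and $\Pi_i^{\rm WS}\ge-\kappa_i>-w_i$. An agent with belief $p$ has nonnegative expected net-payoff if he reports $p$. Reporting $r$ instead costs him $\kappa_i(r-p)^2$.

The lottery version (LWS) awards the whole pot to agent $i$ with probability $(w_i+\Pi_i^{\rm WS})/W$. It has the same expected net-payoffs.

### 3.2 Statistics of a panel

Suppose that $k$ independent labels each equal $1$ with probability $(1+t)/2$, and let $S$ be their sum. A statistic $b(S)$ has mean
$$F(t)=\sum_{s=0}^kb(s)\binom ks\Big(\frac{1+t}2\Big)^s\Big(\frac{1-t}2\Big)^{k-s}.$$
Every polynomial $F$ of degree at most $k$ arises from exactly one statistic, denoted $b_F$. Put $\|F\|_k=\max_s|b_F(s)|$. The polynomial $F$ is odd exactly when $b_F(k-s)=-b_F(s)$ for all $s$.

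Let $T_j$ be the Chebyshev polynomial with $T_j(\cos z)=\cos jz$, and put
$$Q(z)=\log\cosh(\operatorname{Im}z),\qquad\Lambda_{k,j}=\sup_{y\ge0}\frac{\exp(jy)}{\cosh^ky}.$$

**Lemma 1.** *Let $F$ have degree at most $k$, and let $1\le j\le k$.*

*(i) $\|F\|_{k+1}\le\|F\|_k$.*

*(ii) If $A=\sup_{z\in\mathbb C}|F(\cos z)|\exp(-kQ(z))$, then $A\le\|F\|_k\le(k+1)A$.*

*(iii) For fixed $F$, $\max_s|b_F(s)-F(2s/k-1)|\to0$ as $k\to\infty$.*

*(iv) $\|T_j\|_k\le(k+1)\Lambda_{k,j}$ and $\|T_j\|_k\le3(j^2+1)\exp(j^2/k)$.*

*Proof.* (i) The statistic for $k+1$ labels is the average of the statistic for $k$ labels over the choice of a label to discard.

(ii) The first inequality follows from the identity
$$\tfrac12\big(|1+\cos z|+|1-\cos z|\big)=\cosh(\operatorname{Im}z).\tag{2}$$
For the second, (2) shows that $\big|\sum_sb_F(s)\binom ksv_1^sv_0^{k-s}\big|\le A(|v_0|+|v_1|)^k$ whenever $v_0+v_1=1$. By homogeneity and continuity this holds on all of $\mathbb C^2$. Cauchy's estimate with $|v_1|=s/k$ and $|v_0|=1-s/k$ gives $|b_F(s)|\,\mathbb P(\mathrm{Bin}(k,s/k)=s)\le A$. The probability is at least $1/(k+1)$, since $s$ is a mode.

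(iii) Let $d=\deg F$. Then $b_F(s)$ is the mean of the $d$-label statistic of $F$ when the $d$ labels are drawn without replacement from the panel. Drawing with replacement gives $F(2s/k-1)$. The two distributions differ by at most $d^2/k$ in total variation.

(iv) The first bound follows from (ii). For $0\le\xi\le1$ we have $\sup_y(\xi y-\log\cosh y)=\int_0^\xi\operatorname{artanh}s\,ds\le\xi^2$, so $\Lambda_{k,j}\le\exp(j^2/k)$. This proves the second bound if $k\le j^2$. Otherwise, use $\|T_j\|_k\le\|T_j\|_{j^2}$ from (i). ∎

## 4 Panel wagering mechanisms

Fix $\bar e\in(0,1/2)$, and put $a=1-2\bar e$ and $\beta=\arccos a$. The principal never sees $X$. She sees labels $Y_1,\dots,Y_k$ from nonstrategic verifiers. Given $X$ and an error rate $e\in[0,\bar e]$, the labels are independent and each differs from $X$ with probability $e$.

A *belief* is any joint distribution of $(X,e)$, and its *prediction* is $p=\mathbb P(X=1)$. In particular, the error rate may depend on the outcome. In the notation of Section 3.2, $t\in[a,1]$ when $X=1$ and $t\in[-1,-a]$ when $X=0$.

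**Definition 1.** A *panel wagering mechanism* maps reports, wagers and labels to random net-payoffs satisfying $\Pi_i\ge-w_i$ and $\sum_i\Pi_i\le0$ in every realization.

### 4.1 Desirable properties

We follow the list of Chen, Liu and Wang (2018), with the labels in place of the outcome. Only (b) needs a new definition.

**(a) Individual rationality.** For every belief and all reports of the others, some report has nonnegative expected net-payoff.

**(b) Incentive compatibility.** A mechanism that moves no money offers no gain from lying. We therefore measure the strength of the incentive together with its error.

**Definition 2.** A mechanism is *$(\sigma,\eta)$-incentive compatible*, or $(\sigma,\eta)$-IC, at wagers $\mathbf w$ if
$$\mathbb E\,\Pi_i(p,\mathbf r_{-i})-\mathbb E\,\Pi_i(r,\mathbf r_{-i})\ge\kappa_i\big(\sigma(r-p)^2-\eta\big)$$
for every $i$, every belief with prediction $p$, and all $r$ and $\mathbf r_{-i}$.

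Lying then gains at most $\kappa_i\eta$, and every best response lies within $\sqrt{\eta/\sigma}$ of $p$. With access to $X$, WSWM is $(1,0)$-IC.

**(c) Ex-post budget balance.** The net-payoffs always sum to zero.

**(d) Sybilproofness.** Splitting a wager among accounts with the same report does not increase its expected net-payoff.

**(e) Anonymity and (f) neutrality.** The mechanism is symmetric under renaming the agents and under renaming the outcomes.

**(g) No arbitrage.** At every profile, each agent loses money in some possible realization.

**(h) Pareto optimality, in the worst-case sense.** Of any two agents with different reports, at least one loses his whole wager in some possible realization.

We also single out the mechanisms in which more votes for $1$ always favor the higher report.

**Definition 3.** A mechanism is *monotone* if $\mathbb E[\Pi_i(r',\mathbf r_{-i})-\Pi_i(r,\mathbf r_{-i})\mid S=s]$ is nondecreasing in $s$ whenever $r'>r$.

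### 4.2 The optimal incentive error

For $0<\lambda<1$ and $\mu>\lambda$, define on $(0,\lambda)$
$$R(s)=\sqrt{(\lambda^2-s^2)(\mu^2-s^2)},\qquad d\rho(s)=\frac2\pi\,\frac{s\operatorname{artanh}s}{R(s)}\,ds.$$
Choose $\lambda,\mu$ so that
$$\lambda\mu\int_0^\lambda\frac{d\rho(s)}{s^2}=\frac\pi2,\qquad\int_0^\lambda d\rho(s)=\beta,\tag{3}$$
and set
$$c=\int_0^\lambda\operatorname{artanh}\xi\,d\xi+\int_\lambda^\mu\sqrt{(\xi^2-\lambda^2)(\mu^2-\xi^2)}\int_0^\lambda\frac{d\rho(s)}{\xi^2-s^2}\,d\xi.\tag{4}$$
Section 5 shows that (3) has a solution and that $c$ depends only on $\beta$.

**Theorem 1.** *Fix $\bar e\in(0,1/2)$, $\sigma\in(0,1)$ and positive wagers for $N\ge2$ agents. Let $\eta_k$ be the infimum of the $\eta$ for which some panel wagering mechanism with $k$ labels is $(\sigma,\eta)$-IC. Let $\eta_k^{\rm mon}$ be the same infimum over monotone mechanisms. Then, as $k\to\infty$,*
$$\eta_k=\exp(-2ck+o(k)),\qquad\eta_k^{\rm mon}=\exp(-2c_{\rm maj}k+o(k)),$$
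*where $c_{\rm maj}=-\frac12\log(1-a^2)$. Both rates are attained by mechanisms satisfying (a) and (c)–(h). Moreover $c>c_{\rm maj}$, and $c/c_{\rm maj}\to\pi^2/4$ as $\bar e\to1/2$.*

Theorem 1 combines Theorems 2, 3 and 5 below.

## 5 The extremal function

By Lemma 1(ii), a bounded statistic corresponds, up to polynomial factors, to a polynomial with $\frac1k\log|F(\cos z)|\le Q(z)$. The interval $t\in[a,1]$ corresponds to $z\in J=[-\beta,\beta]$, and $t=0$ corresponds to $z=\pi/2$. This leads to an obstacle problem: how negative can a subharmonic function $u\le Q$ be throughout $J$ if $u(\pi/2)=0$? We show that the answer is $-c$.

**Lemma 2.** *System (3) has a solution for every $\beta\in(0,\pi/2)$. As $\beta\to\pi/2$, its solutions satisfy $\lambda\to0$ and $\lambda/\mu\to1$.*

*Proof.* Put $m=\lambda/\mu$ and $s=\lambda\sin\phi$. The equations become
$$\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}(\lambda\sin\phi)\,d\phi}{\sin\phi\sqrt{1-m^2\sin^2\phi}}=\frac\pi2,\qquad\frac{2m}\pi\int_0^{\pi/2}\frac{\sin\phi\operatorname{artanh}(\lambda\sin\phi)\,d\phi}{\sqrt{1-m^2\sin^2\phi}}=\beta.$$
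The first left side is continuous and strictly increasing in both parameters. It vanishes at $\lambda=0$ and equals $\arcsin\lambda$ at $m=0$. So each $m\in(0,1)$ determines a unique $\lambda(m)\in(0,1)$, which is continuous in $m$. The second equation then defines a continuous function $\beta(m)$ with $0<\beta(m)\le m\pi/2$.

Since $\operatorname{artanh}x\ge x$ and $\int_0^{\pi/2}(1-m^2\sin^2\phi)^{-1/2}d\phi\to\infty$, we have $\lambda(m)\to0$ as $m\to1$. Divide the second equation by $m$ and subtract it from the first. The bounds $\operatorname{artanh}(\lambda\sin\phi)\le\sin\phi\operatorname{artanh}\lambda$ and $\sqrt{1-m^2\sin^2\phi}\ge\cos\phi$ give
$$0\le\frac\pi2-\frac{\beta(m)}m\le\frac2\pi\operatorname{artanh}\lambda(m).$$
Hence $\beta(m)$ tends to $0$ and $\pi/2$ at the two ends of $(0,1)$, which proves existence. Finally, $\beta\le m\pi/2$ forces $m\to1$ when $\beta\to\pi/2$. ∎

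Fix a solution of (3), and continue $R$ analytically from $(-\lambda,\lambda)$ into the upper half-plane. Then $R=-i|R|$ on $(\lambda,\mu)$, $R<0$ on $(\mu,\infty)$, and $R>0$ on the imaginary axis. Define
$$Z(\xi)=R(\xi)\int_0^\lambda\frac{d\rho(s)}{s^2-\xi^2}=\frac{R(\xi)}\pi\int_{-\lambda}^\lambda\frac{\operatorname{artanh}s}{R(s)(s-\xi)}\,ds,\qquad y_0=\operatorname{artanh}\lambda.$$

**Lemma 3.** *The function $Z$ maps the first quadrant conformally onto*
$$\Omega=\{x+iy:0<y<y_0,\ 0<x<\chi(y)\},$$
*where $\chi$ decreases from $\pi/2$ to $0$, is analytic on $(0,y_0)$, and extends to an even analytic function near $0$. The map extends to a homeomorphism of the closures, as follows.*

| $\xi$ | $Z(\xi)$ |
|---|---|
| $[0,\lambda]$ | the arc $\Gamma=\{\chi(y)+iy\}$, with $y=\operatorname{artanh}\xi$ |
| $[\lambda,\mu]$ | the segment from $iy_0$ to $0$ |
| $[\mu,\infty]$ | the segment from $0$ to $\beta$ |
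| $[0,i\infty]$ | the segment from $\pi/2$ to $\beta$ |

*Proof.* We use the elementary identity
$$\frac1\pi\int_{-\lambda}^\lambda\frac{ds}{\sqrt{\lambda^2-s^2}\,(s-\xi)}=\frac i{\sqrt{\lambda^2-\xi^2}}\qquad(\operatorname{Im}\xi>0).\tag{5}$$
Put $g(s)=\operatorname{artanh}s/\sqrt{\mu^2-s^2}$. Adding and subtracting $g(\xi)$ in the integral for $Z$ gives, near $[-\lambda,\lambda]$,
$$Z(\xi)=i\operatorname{artanh}\xi+R(\xi)H(\xi),\qquad H(\xi)=\frac1\pi\int_{-\lambda}^\lambda\frac{g(s)-g(\xi)}{s-\xi}\frac{ds}{\sqrt{\lambda^2-s^2}}.\tag{6}$$
Here $H$ is analytic, even, and real on the real line. Near $\pm\mu$, the function $Z$ is $R$ times an analytic function. Thus $Z$ and $RZ'$ are continuous on the closed upper half-plane. Using (3), we get
$$Z(0)=\frac\pi2,\quad Z(\lambda)=iy_0,\quad Z(\mu)=0,\quad Z(\xi)=\beta+O(\xi^{-2})\text{ at infinity}.$$
Since $Z$ is analytic in $\xi^{-2}$ near infinity, $RZ'=O(1/\xi)$ there.

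On the real line, $\operatorname{Im}(RZ')$ equals $R(\xi)/(1-\xi^2)$ for $|\xi|<\lambda$. It vanishes elsewhere, because there $R$ and $Z$ are both real or both imaginary. The Schwarz integral formula therefore gives
$$R(\xi)Z'(\xi)=\frac{2\xi}\pi\int_0^\lambda\frac{n(s)\,ds}{\sqrt{\lambda^2-s^2}\,(s^2-\xi^2)},\qquad n(s)=\sqrt{\mu^2-s^2}\,\frac{\lambda^2-s^2}{1-s^2}.\tag{7}$$
The signs in (7) show that $Z$ traverses the last three segments of the table strictly monotonically.

For $0<\xi<\lambda$, the real part of (7) is a principal value. By (5), replacing $n(s)$ with $n(s)-n(\xi)$ does not change it. Since $\lambda<1$, the function $n$ is strictly decreasing, so $\operatorname{Re}Z'(\xi)<0$. Together with (6), this gives the stated properties of $\Gamma$.

So $Z$ maps the boundary of the quadrant bijectively onto the Jordan curve $\partial\Omega$. The argument principle completes the proof. ∎

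Write $y(\xi)=\operatorname{Im}Z(\xi)$ for real $\xi$. Then (4) reads $c=\int_0^\mu y(\xi)\,d\xi$. Let $D=\{x+iy:|y|<y_0,\ |x|<\chi(|y|)\}$.

**Lemma 4.** *There is a continuous subharmonic function $u$ on $\mathbb C$, invariant under $z\mapsto-z$, $z\mapsto\bar z$ and $z\mapsto z+\pi$, such that:*

*(i) $-c\le u\le Q$ everywhere, and $u=-c$ on $J$;*

*(ii) $u$ is harmonic on $D\setminus J$, and $u=Q$ outside $D+\pi\mathbb Z$;*

*(iii) $u<0$ on $(-\pi/2,\pi/2)$, and $u(\pi/2)=0$.*

*Proof.* Let $\xi(z)$ be the inverse of $Z$, and define on $\Omega$
$$u(z)=\operatorname{Im}\Big[\xi(z)(z-\beta)-\int_0^{\xi(z)}(Z(\zeta)-\beta)\,d\zeta\Big].$$
The bracket has derivative $\xi(z)$. So $u$ is harmonic, with
$$u_x=\operatorname{Im}\xi>0,\qquad u_y=\operatorname{Re}\xi>0.$$
Because $Z-\beta=O(\xi^{-2})$, the function $u$ is continuous on $\overline\Omega$, including at $z=\beta$.

For real $\xi$ we have $u(Z(\xi))=\xi y(\xi)-\int_0^\xi y$. This equals $-\frac12\log(1-\xi^2)=Q(Z(\xi))$ for $\xi\le\lambda$, and it equals $-c$ for $\xi\ge\mu$. Along $[\beta,\pi/2]$, the function $u$ increases strictly from $-c$ to $0$. The signs of $u_x$ and $u_y$ now give $-c\le u\le Q$ on $\Omega$.

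Set $u=Q$ on the rest of $\{0\le x\le\pi/2,\ y\ge0\}$, and extend $u$ by the symmetries. The normal derivative vanishes on $(0,iy_0)$ and on $(\beta,\pi/2)$, so $u$ is harmonic across these segments. This proves (i)–(iii).

It remains to check subharmonicity. On the open arc $\Gamma$, the inner gradient is $(0,\xi)=(0,\tanh y)=\nabla Q$. So $u$ is $C^1$ across $\Gamma$, and by Green's formula its Laplacian has no singular part there. Also $\Delta Q\ge0$. On $J$ the sub-mean inequality holds because $u$ attains its minimum. The remaining points, $\pi/2$ and $\pm iy_0$ modulo $\pi$, are isolated, and are removable because $u$ is continuous. ∎

**Lemma 5.** *Let $\delta>0$, and let $J'\subseteq J$ be an interval of positive length. There is $\delta'>0$ with the following property. If $v$ is subharmonic on $\mathbb C$, with $v\le Q$ everywhere, $v\le-c$ on $J$ and $v\le-c-\delta$ on $J'$, then $v(\pi/2)\le-\delta'$.*

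*Proof.* The domain $D\setminus J$ is regular for the Dirichlet problem. Take a harmonic function $h$ on it whose continuous boundary values lie in $[0,\delta]$, vanish outside $J'$, and are not all zero. Then $h>0$ inside. By the maximum principle, $v\le u-h\le Q-h$ on $D\setminus J$.

Since $\chi(y)=\pi/2-O(y^2)$, this domain contains a disc centered on the real axis with $\pi/2$ on its boundary. Harnack's inequality in that disc gives a constant $C>0$ such that, for small $\tau$, we have $h\ge C\tau$ on the left-pointing quarter of the circle $|z-\pi/2|=\tau$. On the whole circle, $Q\le\tau^2/2$. The sub-mean inequality gives
$$v(\pi/2)\le\tau^2/2-C\tau/4.$$
The right side does not depend on $v$ and is negative for small $\tau$. ∎

**Lemma 6.** *The number $c$ depends only on $\beta$, and is continuous in $\beta$.*

*Proof.* Suppose two solutions of (3) gave values $c<c'$. The function of Lemma 4 for the second solution would contradict Lemma 5 for the first.

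Since $0\le y(\xi)\le y_0$, dominated convergence shows that (4) is continuous in the parameter $m$ of Lemma 2. If $\beta_n\to\beta\in(0,\pi/2)$, corresponding parameters $m_n$ stay in a compact subset of $(0,1)$. Each of their limit points solves (3) for $\beta$. Hence $c(\beta_n)\to c(\beta)$. ∎

## 6 Equalized surrogate wagering mechanisms

The *equalized surrogate wagering mechanism* (ESWM) draws a surrogate outcome whose error probability hardly depends on $e$. We first describe it for a general statistic, and then select the statistic.

### 6.1 The generic mechanism

Let $F$ be a real odd polynomial of degree at most $k$, and put
$$\delta=\max_{a\le t\le1}|F(t)-1|,\qquad K=\max\{\|F\|_k,\,1+\delta\}.$$

**Mechanism 1 (ESWM).**

*Step 1. Surrogate outcome.* Draw one bit $\tilde X$ with $\mathbb P(\tilde X=1\mid Y)=\frac12\big(1+b_F(S)/K\big)$.

*Step 2. Adjusted reports.* Replace each report $r$ by $\tilde r=\frac12+\frac{1+\delta}K\big(r-\frac12\big)$, which lies in $[0,1]$.

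*Step 3. Net-payoffs.* Run LWS on the adjusted reports with outcome $\tilde X$.

The lottery in Step 3 is needed only for (g) and (h). All other claims below also hold with WSWM in its place.

### 6.2 Selecting the statistic

We first turn the extremal function into polynomials.

**Lemma 7.** *There are real even polynomials $P_n$ of degree at most $2n$, nonnegative on $\mathbb R$, such that $P_n(0)=1$ and, uniformly in $z\in\mathbb C$,*
$$|P_n(\cos z)|\le\exp\big(2nu(z)+o(n)\big).$$

*Proof.* Define $U(\cos z)=u(z)$. By Lemma 4, $U$ is well defined, continuous and subharmonic on $\mathbb C$, the points $\pm1$ being removable. It is invariant under negation and conjugation, and $U(0)=0$. By (2), $U(t)=\log|t|+o(1)$ at infinity.

Let $\nu$ be the Riesz measure of $U$. Jensen's formula gives
$$\int\log^+(\tau/|\zeta|)\,d\nu(\zeta)=\log\tau+o(1)\qquad(\tau\to\infty).$$
It follows that $\nu$ is a probability measure, that $\log|\zeta|$ is integrable, and that $\int\log|\zeta|\,d\nu=0$. The difference $U(t)-\int\log|1-t/\zeta|\,d\nu(\zeta)$ is harmonic on $\mathbb C$, bounded below, and zero at $0$. It therefore vanishes identically.

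Put $\ell(t,\zeta)=\log|1-t/\zeta|-U(t)$ and $\ell(\infty,\zeta)=-\log|\zeta|$. This function is upper semicontinuous in $t$ on the Riemann sphere. It has $\nu$-mean zero for every $t$, and is at most a constant plus $\log^+(1/|\zeta|)$.

Given $\varepsilon>0$, monotone convergence gives each point of the sphere a neighborhood $O$ with $\int\sup_{t\in O}\ell(t,\zeta)\,d\nu<\varepsilon$. Take a finite subcover, and draw $\zeta_1,\zeta_2,\dots$ independently from $\nu$. The strong law of large numbers, with $\varepsilon\to0$ along a sequence, yields
$$\limsup_{n\to\infty}\ \sup_t\frac1n\sum_{j\le n}\ell(t,\zeta_j)\le0\quad\text{almost surely}.$$
Fix such a sequence and let $G_n(t)=\prod_{j\le n}(1-t/\zeta_j)(1-t/\bar\zeta_j)$. Then $P_n(t)=\frac12(G_n(t)+G_n(-t))$ has the required properties. ∎

Integrating $P_n$ approximates the sign function at the desired rate, but bounds its statistic only by $\exp(o(k))$. A smoothing step improves this bound to $1+o(1)$.

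**Lemma 8.** *There are real odd polynomials $F_k$ of degree at most $k$ such that*
$$\max_{a\le t\le1}|F_k(t)-1|\le\exp(-ck+o(k)),\qquad\|F_k\|_k\to1.$$
*Their statistics $b=b_{F_k}$ also satisfy, uniformly,*
$$b(s)+b(s')\le o(1)\ \text{ if }s+s'\le k,\qquad b(s)=-1+o(1)\ \text{ if }s\le k/3.\tag{8}$$

*Proof.* Fix $\gamma\in(0,1/3)$ with $\beta'=\beta+2\gamma<\pi/2$. Take $P_n$ from Lemma 7 for the parameter $\beta'$, with $n=\lfloor(k-1)/2\rfloor$.

*Integration.* Define
$$F_k^0(t)=\int_0^tP_n\Big/\int_0^1P_n=\sum_{j\le k,\ j\text{ odd}}\alpha_{k,j}T_j(t).$$
This polynomial is odd and increases from $-1$ to $1$ on $[-1,1]$. Markov's inequality for polynomials, applied to the numerator, gives $1=P_n(0)\le k^2\int_0^1P_n$. Hence
$$|F_k^0(\cos x)-1|\le\exp(-c(\beta')k+o(k))\qquad(|x|\le\beta').\tag{9}$$
By Lemma 4(iii), $F_k^0\to\operatorname{sgn}$ pointwise on $[-1,1]$. So $|\alpha_{k,j}|\le2$, and for fixed $j$ the coefficient $\alpha_{k,j}$ tends to the cosine coefficient $\alpha_j$ of $\operatorname{sgn}\cos x$.

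By (2), the segment from $0$ to $\cos z$ lies in the ellipse $\{t:|1+t|+|1-t|\le2\cosh\operatorname{Im}z\}$, and its length is at most $\cosh\operatorname{Im}z$. Since $u\le Q$, it follows that $|F_k^0(\cos z)|\le\exp(kQ(z)+o(k))$. Moving the Fourier integral to the line $\operatorname{Im}z=y$ and optimizing over $y$ gives $|\alpha_{k,j}|\le\exp(o(k))/\Lambda_{k,j}$. By Lemma 1(iv), uniformly in $j$,
$$|\alpha_{k,j}|\,\|T_j\|_k\le\exp(o(k)).\tag{10}$$

*Smoothing.* Let $\Theta_0$ have an even $C^\infty$ density supported in $[-\gamma,\gamma]$. The numbers $\psi_j=\mathbb E\cos j\Theta_0$ decay faster than any power of $j$. Let $d=\lfloor\gamma^2k/6\rfloor$, and obtain $\Theta$ by adding to $\Theta_0$ a further $d$ independent uniform variables on $[-\gamma/d,\gamma/d]$. Define $F_k(\cos x)=\mathbb E\,F_k^0(\cos(x+\Theta))$. Equivalently,
$$F_k=\sum_j\alpha_{k,j}\psi_j\phi_{k,j}T_j,\qquad\phi_{k,j}=\Big(\frac{\sin(\gamma j/d)}{\gamma j/d}\Big)^d.$$
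Since $|\Theta|\le2\gamma$, the bound (9) holds for $F_k$ when $|x|\le\beta$.

We have $|\sin v/v|\le\exp(-\min\{v^2,1\}/6)$ for real $v$. For $j\le d/\gamma$ this gives $|\phi_{k,j}|\le\exp(-j^2/k)$. By Lemma 1(iv), the $j$th term of $F_k$ then has norm at most $6(j^2+1)|\psi_j|$, which is summable in $j$ and independent of $k$. For $j>d/\gamma$ we have $|\phi_{k,j}|\le\exp(-d/6)$. By (10), the total norm of these terms tends to zero.

For fixed $j$ we have $\phi_{k,j}\to1$. Lemma 1(iii) and dominated convergence now give
$$\max_s|b_{F_k}(s)-\Psi(2s/k-1)|\to0,\qquad\Psi=\sum_j\alpha_j\psi_jT_j.$$
Here $\Psi(\cos x)=\mathbb E\operatorname{sgn}\cos(x+\Theta_0)$. Thus $\Psi$ is odd and nondecreasing on $[-1,1]$, and equals $1$ on $[1/3,1]$. This proves (8) and $\|F_k\|_k\to1$.

Finally, let $\gamma\to0$ sufficiently slowly as $k\to\infty$. By Lemma 6, $c(\beta')\to c(\beta)$. ∎

### 6.3 Properties of ESWM

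**Theorem 2.** *ESWM satisfies (a) and (c)–(h). With the polynomials of Lemma 8, for each fixed $\sigma\in(0,1)$ and all large $k$, it is $(\sigma,\exp(-2ck+o(k)))$-IC. With the majority statistic $b_F(s)=\operatorname{sgn}(2s-k)$, it is monotone, and the same holds with $c_{\rm maj}$ in place of $c$.*

*Proof.* **(a) and (b).** For a belief with prediction $p$, we have $\mathbb E\,b_F(S)=2p-1+\varepsilon$ with $|\varepsilon|\le\delta$. The agent's probability of $\tilde X=1$ is therefore the adjusted version of the report
$$p^*=\frac12+\frac{2p-1+\varepsilon}{2(1+\delta)}.$$
We have $p^*\in[0,1]$ and $|p^*-p|\le\delta$. Reporting $p^*$ is truthful in Step 3, which proves (a).

Put $\sigma_k=((1+\delta)/K)^2\le1$. The expected net-payoff of a report $r$ is a constant minus $\kappa_i\sigma_k(r-p^*)^2$. If $\sigma_k>\sigma$, the advantage of $p$ over $r$, divided by $\kappa_i$, is at least
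$$\sigma_k(r-p)^2-2\delta|r-p|\ \ge\ \sigma(r-p)^2-\frac{\delta^2}{\sigma_k-\sigma}.\tag{11}$$
Lemma 8 gives $\sigma_k\to1$ and $\delta\le\exp(-ck+o(k))$. For the majority statistic, $\sigma_k=1$, and the Chernoff bound gives $\delta\le2\exp(-c_{\rm maj}k)$. That mechanism is monotone because $\mathbb P(\tilde X=1\mid S)$ is nondecreasing in $S$.

**(c)–(f).** LWS pays out exactly the pot and takes at most $w_i$ from agent $i$. The surrogate outcome does not depend on reports or wagers, and splitting an account does not change its total in (1). The agents are treated symmetrically. Since $F$ is odd, exchanging the two outcomes exchanges the two values of $\tilde X$ and maps $\tilde r$ to $1-\tilde r$.

**(g) and (h).** Every agent wins the lottery with positive probability. As $N\ge2$, every agent also loses his whole wager with positive probability. ∎

## 7 Limits of panel wagering mechanisms

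A general mechanism need not use scores or a surrogate outcome. We show that its payoffs nevertheless contain a bounded, nearly unbiased estimator of the outcome.

**Lemma 9.** *Suppose a panel wagering mechanism is $(\sigma,\eta)$-IC with $0<\eta\le\sigma/8$. Then there is an odd polynomial $F$ of degree at most $k$ with*
$$F(1)=1,\qquad\|F\|_k\le\frac{8W}{\kappa_1\sigma},\qquad\max_{a\le t\le1}|F(t)-1|\le68\sqrt{\eta/\sigma}.$$
*If the mechanism is monotone, then $b_F$ is nondecreasing.*

*Proof.* Fix the reports of all agents but the first. Let $V_r(t)$ be agent 1's expected net-payoff, divided by $\kappa_1$, when he reports $r$ and the labels have parameter $t$. Definition 1 gives $|\Pi_1|\le W$, so $\|V_r\|_k\le W/\kappa_1$.

Let $L=\lceil\sqrt{\sigma/\eta}\,\rceil$ and $q_l=\frac14+\frac l{2L}$ for $0\le l\le L$. For $l<L$ put $A_l=V_{q_{l+1}}-V_{q_l}$ and $\Delta_l=A_l(1)-A_l(-1)$. For all $t_1\in[a,1]$ and $t_0\in[-1,-a]$, Definition 2 gives
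$$q_lA_l(t_1)+(1-q_l)A_l(t_0)\le\eta,\tag{12}$$
$$q_{l+1}A_l(t_1)+(1-q_{l+1})A_l(t_0)\ge-\eta.\tag{13}$$
Subtracting (13) at $(1,-1)$ from (12) at $(t,-1)$ yields
$$q_l\big(A_l(t)-A_l(1)\big)\le2\eta+\frac{\Delta_l}{2L}.$$
Subtracting (13) at $(t,-1)$ from (12) at $(1,-1)$ yields the same bound for $q_{l+1}(A_l(1)-A_l(t))$. Taking $t=1$ shows that this bound is nonnegative. The same argument applies to the second coordinate.

All weights in (12) and (13) are at least $1/4$. Sum over $l$, and write $A=V_{3/4}-V_{1/4}$ and $\Delta=A(1)-A(-1)$. We obtain
$$|A(\pm t)-A(\pm1)|\le8L\eta+2\Delta/L\qquad(a\le t\le1).$$

Next, add the two incentive constraints between predictions $1/4$ and $3/4$ at $(t_1,t_0)=(1,-1)$. This gives $\Delta/2\ge\sigma/2-2\eta$, so $\Delta\ge\sigma/2$.

Set $F(t)=(A(t)-A(-t))/\Delta$. The bound on $\|F\|_k$ follows. Since $L\le2\sqrt{\sigma/\eta}$, on $[a,1]$ we have
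$$|F-1|\le32L\eta/\sigma+4/L\le68\sqrt{\eta/\sigma}.$$
Finally, $b_F(s)=(b_A(s)-b_A(k-s))/\Delta$, which is nondecreasing for a monotone mechanism. ∎

**Theorem 3.** *Fix $\bar e$, $\sigma>0$, the wagers and $\varepsilon>0$. For all large $k$, no panel wagering mechanism is $(\sigma,\exp(-2(c+\varepsilon)k))$-IC, and no monotone one is $(\sigma,\exp(-2(c_{\rm maj}+\varepsilon)k))$-IC.*

*Proof.* Suppose the first kind of mechanism exists, and take $F$ from Lemma 9. Let $C=\max\{1+8W/(\kappa_1\sigma),\,68/\sqrt\sigma\}$ and
$$v(z)=\frac1k\log\frac{|F(\cos z)-1|}{C}.$$
This function is subharmonic. It satisfies $v\le Q$ by Lemma 1(ii), and $v\le-c-\varepsilon$ on $J$. Lemma 5 gives $v(\pi/2)\le-\delta'$, with $\delta'>0$ independent of $k$. But $F(0)=0$, so $v(\pi/2)=-(\log C)/k$. This is a contradiction for large $k$.

For a monotone mechanism, $b_F$ is nondecreasing and antisymmetric, with $b_F(k)=F(1)=1$. So $b_F\le1$ and $b_F(\lfloor k/2\rfloor)\le0$. Therefore
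$$68\sqrt{\eta/\sigma}\ge1-F(a)\ge\mathbb P\big(\mathrm{Bin}(k,1-\bar e)=\lfloor k/2\rfloor\big)=\exp(-c_{\rm maj}k+O(\log k)),$$
which proves the second claim. ∎

## 8 Extension to multi-outcome events

Let $X$ take one of $M$ values. A belief is now a joint distribution of $X$ and a probability vector $\theta$ with $\theta_X\ge1-\bar e$. Given these, the labels are i.i.d. from $\theta$. Reports are probability vectors, and $(r-p)^2$ in Definition 2 becomes $\frac12\|\mathbf r-\mathbf p\|^2$. The Brier score is one minus half the squared distance to the indicator vector of the outcome.

**Theorem 4.** *For fixed $M\ge2$, $\bar e\in(0,1/2)$, $\sigma\in(0,1)$ and positive wagers, $\eta_k=\exp(-2ck+o(k))$, with the same $c$ as in (4).*

*Proof.* Restricting beliefs, reports and labels to two outcomes gives the lower bound by Theorem 3.

For the upper bound, take the statistic $b$ of Lemma 8, and let $\delta$ be its maximal bias on $[a,1]$. Let $S_x$ count the labels equal to $x$, and put
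$$f_x=\frac{1+b(S_x)}2,\qquad f'_x=f_x+\frac1M\Big(1-\sum_{x'}f_{x'}\Big).$$
We have $2\theta_x-1\ge a$ when $x=X$, and $2\theta_x-1\le-a$ otherwise. So the conditional mean of $f_x$ is within $\delta/2$ of $\mathbf 1\{X=x\}$, and that of $f'_x$ is within $\delta$.

All counts except the two largest are at most $k/3$. By (8), $\sum_xf_x\le1+o(1)$. Also $f_x\ge-o(1)$. Hence there are numbers $\varepsilon_k\to0$ with $\varepsilon_k\ge\delta$ such that always $f'_x\ge-\varepsilon_k$. Run LWS with
$$\mathbb P(\tilde X=x\mid Y)=\frac{f'_x+\varepsilon_k}{1+M\varepsilon_k},\qquad\tilde r_x=\frac{(1+M\delta)r_x+\varepsilon_k-\delta}{1+M\varepsilon_k}.$$
Both are probability vectors.

An agent's distribution of $\tilde X$ is the adjusted version of the probability vector $p_x^*=(\mathbb Ef'_x+\delta)/(1+M\delta)$, and $\|\mathbf p^*-\mathbf p\|=O(\delta)$. The calculation (11) applies with $\sigma_k=((1+M\delta)/(1+M\varepsilon_k))^2\to1$, and gives $\eta=O(\delta^2)$. ∎

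## 9 Evaluation

We now compare the optimal exponent with that of majority vote.

**Theorem 5.** *For every $a\in(0,1)$ we have $c>c_{\rm maj}$. As $a\to0$, $c\sim\pi^2a^2/8$. For every $h\in(0,1]$,*
$$c\ \ge\ \frac{\pi h}2\arcsin a-\sum_{n\text{ odd}}\frac{h^{n+1}}{n^2(n+1)}.\tag{14}$$

*Proof.* The subharmonic function $v(z)=\log|\sin z|$ satisfies $v\le Q$ and $v(\pi/2)=0$. It is at most $\log\sin\beta=-c_{\rm maj}$ on $J$, and at most $\log\sin(\beta/2)$ on $[-\beta/2,\beta/2]$. So $c\le c_{\rm maj}$ would contradict Lemma 5.

Apply the Schwarz integral formula to $Z-\beta$, and let $\xi\to0$ along the imaginary axis. Since $y$ is odd and $\pi/2-\beta=\arcsin a$, we get
$$\arcsin a=\frac2\pi\int_0^\mu\frac{y(\xi)}\xi\,d\xi,\qquad\text{while}\qquad c=\int_0^\mu y(\xi)\,d\xi.\tag{15}$$
By Lemma 3, $y(\xi)=\operatorname{artanh}\xi$ on $[0,\lambda]$, and $0\le y\le\operatorname{artanh}\lambda$ on $[\lambda,\mu]$. By Lemma 2, $\lambda\to0$ and $\mu/\lambda\to1$ as $a\to0$. So (15) gives $a\sim2\lambda/\pi$ and $c\sim\lambda^2/2$, whence $c\sim\pi^2a^2/8$.

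Finally, (15) and the same bounds on $y$ give
$$c-\frac{\pi h}2\arcsin a=\int_0^\mu y(\xi)\Big(1-\frac h\xi\Big)d\xi\ \ge\ -\int_0^h\Big(\frac h\xi-1\Big)\operatorname{artanh}\xi\,d\xi.$$
Integrating the power series proves (14). ∎

Table 1 evaluates (14). The ratio $c/c_{\rm maj}$ is the factor by which majority vote inflates the panel as the target error tends to zero. The last column is the exponent for polynomial approximation without a bound on the coefficients.

**Table 1.** Exponents for four bounds on the error rate.

| $\bar e$ | $c_{\rm maj}$ | $h$ | $c$ is at least | $c/c_{\rm maj}$ is at least | $\operatorname{artanh}a$ |
|---|---|---|---|---|---|
| 0.1 | 0.5108 | 1 | 0.916 | 1.79 | 1.099 |
| 0.2 | 0.2231 | 0.9 | 0.480 | 2.15 | 0.693 |
| 0.3 | 0.0872 | 0.6 | 0.2038 | 2.33 | 0.424 |
| 0.4 | 0.0204 | 0.31 | 0.0497 | 2.43 | 0.203 |

## 10 Conclusion

We determined the exponential rate at which a fixed panel of conditionally i.i.d. verifiers with unknown error rates can make wagering truthful. The optimal mechanism makes the error probability of its verdict nearly constant. It beats majority vote at every noise level, and any mechanism with a better exponent than majority vote must be nonmonotone in the votes.

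The results are asymptotic, and we have not quantified the $o(k)$ terms. The lower bound covers agents who report only a prediction of the event. We leave open the optimal rate when agents may also report their beliefs about the noise, when each verifier has a separate error rate, and when verifiers are strategic.
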